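# The Value of CSI in Rayleigh-Fading Multi-Carrier MIMO Ad Hoc Networks with Interference Treated as Noise: A Scalar Reduction Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Power spectrum optimization in a multi-carrier MIMO (MC-MIMO) ad hoc network assigns a covariance matrix to every link, subcarrier and fading state. We bound what this can gain over isotropic transmission with scalar powers fixed in advance, which needs no channel state information (CSI) at the transmitters. We assume i.i.d. Rayleigh fading, Gaussian inputs, separate precoding on each subcarrier, and interference treated as noise. For any number of links, any path losses and any weights, the gain in ergodic weighted sum rate is at most $C(n_t+\log\chi)/\min\{n_t,n_r\}$. Here $n_t$ and $n_r$ are the numbers of transmit and receive antennas, and $C$ is a large universal constant. The congestion parameter $\chi$ is explicit, and is at most the number of links when all SNRs are at least 0 dB. This order is attained when $n_t\ge n_r$.

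We also find the exact worst-case gain at high SNR. With $N$ antennas per node, it is $4-3/N$ under perfect CSI and $2-1/N$ under Gaussian CSI error of any fixed positive variance. Both bounds hold up to an additive gap that does not depend on the path losses. The proofs convert an arbitrary MIMO policy into a power spectrum for a non-fading single-antenna network.

# 1 Introduction

## 1.1 Motivation

An MC-MIMO link can shape its power in time, frequency and space. Liu and Hou [1] formulated the resulting maximum weighted sum rate (MWSR) problem for ad hoc networks and used duality to separate the subcarriers. What remains is a non-convex problem in $K$ matrix variables, where $K$ is the number of links. It must be solved in every fading state, and it requires all $K^2$ channel matrices. It is handled in [1] by local search, with no global guarantee.

This leaves a basic question: how much can that effort gain? CSI permits beamforming, interference nulling and alignment, and opportunistic scheduling. Each mechanism has been studied in symmetric networks. When path losses and weights span many orders of magnitude, their gains might be expected to compound from one scale to the next. We show that they do not.

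## 1.2 Summary of Main Results

All results concern the model of [1], recalled in Section 2. Let $V^*$ be the optimal weighted sum rate with perfect global CSI. Let $V_{\rm iso}$ be the optimum over isotropic inputs that ignore the fading. Let $S$ be the optimum of the non-fading single-antenna network with the same path losses.

Our first result holds at every SNR (Theorem 1):

$$V^*\le C\,(n_t+n_r+\log\chi)\,S,\qquad V^*\le C\,\frac{n_t+\log\chi}{\min\{n_t,n_r\}}\,V_{\rm iso}.$$

Thus, when $n_r\ge n_t\ge\log\chi$, global CSI and matrix optimization together are worth only a constant factor. The worst-case order of the first bound is attained for all antenna numbers, and that of the second for $n_t\ge n_r$ (Proposition 2).

Our second result gives exact constants (Theorem 3 and Proposition 4). Up to an additive gap independent of the path losses,

$$V^*\le(2n_t+2n_r-3)\,S.$$

With a fixed Gaussian CSI error, the factor becomes $2n_r-1$. Neither factor can be reduced, for any antenna numbers.

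As a consequence, the MWSR problem with $N$ antennas per node is NP-hard to approximate within $K^{1-\eta}$, for every $N$ and every $\eta>0$ (Corollary 5).

## 1.3 Related Work and Paper Organization

The scalar problem and its duality theory were developed in [2, 3], and its NP-hardness is proved in [3].

The closest MIMO results concern interference alignment. Yetis et al. [4] proposed comparing the numbers of equations and unknowns. Razaviyayn, Lyubeznik and Luo [5] and Bresler, Cartwright and Tse [6] proved this count necessary. In particular, a generic fully connected network supports fewer than $n_t+n_r$ interference-free streams [5]. These results concern exact nulling. Section 5 uses the same count, but in a quantitative form that covers arbitrary powers and path losses.

Finite-SNR gains have been analyzed in statistically homogeneous networks [7, 8, 9], and the $\log K$ gain of threshold scheduling appears in [9]. For single antennas, Halldórsson and Tonoyan [10] showed that Rayleigh fading *unknown* to the scheduler changes link capacity by only a constant factor. They also bounded the gain from *known* random channels for co-located links. To our knowledge, no earlier result gives the order of the gain from CSI for arbitrary path losses and weights, even with one antenna.

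Our proofs borrow the sampling-and-deletion method common in interference scheduling, Chow's argument for threshold functions [11], and standard net arguments.

Section 2 gives the model, and Section 3 splits each link into scalar streams. Section 4 treats arbitrary SNR. Section 5 treats high SNR and CSI error. Section 6 discusses complexity, and Section 7 concludes.

# 2 Network Model and Problem Formulation

Logarithms are natural. We write $|\cdot|$ for a determinant, a modulus or a cardinality, and $\|\cdot\|$ for the spectral or Euclidean norm. We set $n=\min\{n_t,n_r\}$ and $\nu=n_t+n_r$.

There are $K$ links with weights $w_k>0$, and $W=\sum_kw_k$. The channel from transmitter $j$ to receiver $k$ is $\sqrt{\rho_{kj}}\,\mathbf H_{kj}$, with $\rho_{kj}\ge0$ and $\rho_{kk}>0$. The entries of all the $n_r\times n_t$ matrices $\mathbf H_{kj}$ are independent $\mathcal{CN}(0,1)$ variables. Given input covariances $\mathbf Q_k\succeq0$, link $k$ has rate

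$$r_k=\log\left|\mathbf I+\rho_{kk}\mathbf H_{kk}\mathbf Q_k\mathbf H_{kk}^\dagger\mathbf R_k^{-1}\right|,\qquad \mathbf R_k=\mathbf I+\sum_{j\ne k}\rho_{kj}\mathbf H_{kj}\mathbf Q_j\mathbf H_{kj}^\dagger .$$

**Definition 1.** *A policy is a random tuple $\mathbf Q=(\mathbf Q_k)$, jointly distributed with $\mathbf H$, such that $\mathbb E\,\mathrm{Tr}\,\mathbf Q_k\le1$ for all $k$. Its value is $\sum_kw_k\mathbb E r_k$. We consider three suprema of this value.*

- *$V^*$ is taken over all policies.*
- *$V_\epsilon$, for $0<\epsilon\le1$, is taken over policies with CSI error $\epsilon$. This means $\mathbf H=\hat{\mathbf H}+\epsilon\mathbf E$, where $\mathbf E$ has i.i.d. $\mathcal{CN}(0,1)$ entries and is independent of $(\hat{\mathbf H},\mathbf Q)$. Thus $V_1$ is the optimum without transmitter CSI.*
- *$V_{\rm iso}$ is taken over policies $\mathbf Q_k=(p_k/n_t)\mathbf I$ with $\mathbf p=(p_k)$ independent of $\mathbf H$.*

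Clearly $V_{\rm iso}\le V_1\le V_\epsilon\le V^*$. Every feasible solution of the $M$-subcarrier problem in [1] gives a policy: choose a subcarrier uniformly at random, multiply $\mathbf Q$ by $M$, and divide $\rho$ by $M$. Our upper bounds therefore hold for every $M$ and any correlation across subcarriers or time.

**Definition 2.** *A plan is a random vector $\mathbf p\ge\mathbf 0$ with $\mathbb Ep_k\le1$ for all $k$. For an integer $\kappa\ge1$, let $I_k^\kappa(\mathbf p)$ be the sum of the terms $\rho_{kj}p_j$, $j\ne k$, after the $\kappa-1$ largest are removed. Define*

$$\gamma_k^\kappa(\mathbf p)=\frac{\kappa\rho_{kk}p_k}{1+I_k^\kappa(\mathbf p)},\qquad S_\kappa=\sup_{\text{plans}}\ \sum_kw_k\,\mathbb E\log\bigl(1+\gamma_k^\kappa(\mathbf p)\bigr).$$

*We write $\gamma_k=\gamma_k^1$ and $S=S_1$.*

The value $S$ is the ordinary single-antenna spectrum optimum. Larger $\kappa$ is needed only to account for surplus receive antennas. By Carathéodory's theorem, a plan needs at most $K+2$ distinct power vectors. It can therefore be run as a fixed schedule or, for large $M$, as a fixed division into bands.

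Finally, define

$$\Delta=\max_k\sum_{j\ne k}\min\{1,\rho_{kj}\},\qquad \chi=\frac{1+\Delta}{\min\{1,\rho_{11},\dots,\rho_{KK}\}} .$$

Here $\Delta$ is the effective number of interferers heard by a receiver. If all $\rho_{kk}\ge1$, then $\chi\le K$.

# 3 From Covariance Matrices to Scalar Streams

We first show that isotropic signaling turns a plan into about $n$ scalar networks. The estimates used are standard.

**Lemma 1.** *Suppose $\kappa=1$ or $n_r\ge(2\kappa-1)n_t$. Under the isotropic policy of any plan,*

$$\mathbb E[r_k\mid\mathbf p]\ge n\log\bigl(1+\gamma_k^\kappa(\mathbf p)/e\bigr).$$

*Hence $V_{\rm iso}\ge(n/e)S_\kappa$ and $V_{\rm iso}\ge nS-nW$. If $n_t\ge n_r$, then also $V_{\rm iso}\le nS+nW\log(eK)$.*

*Proof.* Let $n'=\max\{n_t,n_r\}$, and let $\psi$ be the digamma function. The $n\times n$ Gram matrix of a channel matrix has expected log-determinant $\sum_{i=0}^{n-1}\psi(n'-i)$. The function $\psi$ is increasing, and its average over $1,\dots,n'$ is $\psi(n'+1)-1\ge\log n'-1$. Minkowski's determinant inequality and Jensen's inequality therefore give

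$$\mathbb E\log\left|\mathbf I+\frac x{n_t}\mathbf H_{kj}\mathbf H_{kj}^\dagger\right|\ge n\log\left(1+\frac{xn'}{en_t}\right). \tag{1}$$

Fix $\mathbf p$. The rate is convex in $\mathbf R_k$ [12], the matrix $\mathbf R_k$ is independent of $\mathbf H_{kk}$, and $\mathbb E\mathbf R_k=(1+I_k^1)\mathbf I$. Jensen's inequality and (1) prove the case $\kappa=1$.

For $\kappa>1$, project the received signal onto $\kappa n_t$ dimensions orthogonal to the $\kappa-1$ strongest interferers. The projection can be chosen as a function of those interferers' channels, so the other projected channels remain i.i.d. Gaussian. Projection cannot increase the rate, and the previous argument applies with $n'=\kappa n_t$. Both lower bounds on $V_{\rm iso}$ follow from

$$\log(1+x/e)\ge\max\{e^{-1}\log(1+x),\ \log(1+x)-1\}.$$

Now let $n=n_r$. By concavity, the expected log-determinant of the total received covariance is at most $n\log(1+I_k^1+\rho_{kk}p_k)$. Applying (1) to the strongest interferer gives $\mathbb E\log|\mathbf R_k|\ge n\log\frac{1+I_k^1}{eK}$. Subtracting proves the last claim. □

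For the converse direction, fix $(\mathbf H,\mathbf Q)$. A *stream* is a pair $s=(k,i)$ with $1\le i\le n$. Let $p_s$ be the $i$-th largest eigenvalue of $\mathbf Q_k$, with eigenvector $\mathbf v_s$. Let $t_s\ge1$ be the $i$-th smallest eigenvalue of $\mathbf R_k$, with eigenvector $\mathbf u_s$. For each matrix we choose orthonormal eigenvectors, as a measurable function of that matrix.

A *cross pair* $(s,s')$ consists of a stream $s$ of a link $k$ and a stream $s'$ of a link $j\ne k$. Define

$$\beta_s=\frac{\rho_{kk}p_s}{t_s},\qquad a_{ss'}=\frac{\rho_{kj}p_{s'}}{t_s},\qquad h_{ss'}=\mathbf u_s^\dagger\mathbf H_{kj}\mathbf v_{s'} .$$

**Lemma 2.** *For every stream $s$ and every link $k$,*

$$\sum_{s'}a_{ss'}|h_{ss'}|^2\le1, \tag{2}$$

$$r_k\le\sum_{i=1}^n\log\bigl(1+\|\mathbf H_{kk}\|^2\beta_{(k,i)}\bigr). \tag{3}$$

*Proof.* Expanding $t_s=\mathbf u_s^\dagger\mathbf R_k\mathbf u_s$ in the eigenvectors of the $\mathbf Q_j$ gives (2).

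Fiedler's inequality [13] states that $|\mathbf A+\mathbf B|\le\prod_i(\lambda_i^\uparrow(\mathbf A)+\lambda_i^\downarrow(\mathbf B))$ for $\mathbf A,\mathbf B\succeq0$, where the arrows indicate increasing and decreasing order. Take $\mathbf A=\mathbf R_k$ and $\mathbf B=\rho_{kk}\mathbf H_{kk}\mathbf Q_k\mathbf H_{kk}^\dagger$. The matrix $\mathbf B$ has rank at most $n$, and $\lambda_i^\downarrow(\mathbf B)\le\rho_{kk}\|\mathbf H_{kk}\|^2p_{(k,i)}$. This gives (3). □

# 4 The Gain at Arbitrary SNR

**Theorem 1.** *For every network and every integer $\kappa\ge1$,*

$$V^*\le4500\left(n_t+\frac{n_r}\kappa+\log\chi\right)S_\kappa. \tag{4}$$

*Consequently, with $C=5\cdot10^4$,*

$$V^*\le C\,\frac{n_t+\log\chi}{\min\{n_t,n_r\}}\,V_{\rm iso}. \tag{5}$$

We have not optimized the constants. The idea of the proof is that a policy can make $h_{ss'}$ small for only a limited number of pairs per stream. By (2), strongly interacting pairs must then be sparse. A random sample of the streams can therefore coexist in the scalar network.

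## 4.1 Sparsity of Interference Patterns

For $\mathbf d\in\{0,\dots,n\}^K$, let $\mathcal T(\mathbf d)=\{(k,i):i\le d_k\}$ and $|\mathbf d|=\sum_kd_k$. A *graph on* $(\mathbf d,\mathbf d')$ is a set $G$ of cross pairs in $\mathcal T(\mathbf d)\times\mathcal T(\mathbf d')$. A choice of *frames* assigns vectors $\mathbf u_s$ to $s\in\mathcal T(\mathbf d)$ and $\mathbf v_{s'}$ to $s'\in\mathcal T(\mathbf d')$, orthonormal at each node.

**Lemma 3.** *For each fixed $(\mathbf d,\mathbf d',G)$ there is a function $D(\mathbf H)\ge0$ such that*

$$\mathbb Ee^{D^2/2}\le 3^{|\mathbf d|}\,17^{2n_r|\mathbf d|+2n_t|\mathbf d'|} \tag{6}$$

*and, simultaneously for all frames,*

$$|G|\le\frac92\sum_G|h_{ss'}|^2+8D^2. \tag{7}$$

*Moreover, $\mathbb E\exp(9\|\mathbf H_{kk}\|^2/32)\le e^{7\nu}$.*

The proof is a net argument, given in Appendix A.

A policy chooses its graph after seeing $\mathbf H$, and its powers have unlimited range. The next lemma limits its choices. Call $G$ a *threshold graph* if there are positive numbers $x_s,y_{s'}$ such that $G$ consists exactly of the cross pairs with $\rho_{kj}x_sy_{s'}>1$.

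**Lemma 4.** *A threshold graph on $(\mathbf d,\mathbf d')$ is determined by its degrees on the two sides.*

*Proof.* Suppose that distinct threshold graphs $G$ and $G'$ have equal degrees. Then $G\setminus G'$ and $G'\setminus G$ are nonempty and have equal degrees. With $x,y$ the numbers defining $G$, the products of $x_sy_{s'}$ over these two sets therefore agree.

The terms $\rho_{kj}x_sy_{s'}$ exceed 1 on the first set and are at most 1 on the second. Hence $\prod_{G\setminus G'}\rho_{kj}>\prod_{G'\setminus G}\rho_{kj}$. Exchanging $G$ and $G'$ gives the opposite inequality, a contradiction. □

**Lemma 5.** *Fix $\ell\ge1$ and a set $\mathcal K$ of links. Let $\mathbf d,\mathbf d'$ be supported on $\mathcal K$, and let $G$ be a threshold graph on them. These objects and the frames may be random and may depend arbitrarily on $\mathbf H$. Then*

$$\mathbb E|G|\le9\,\mathbb E\sum_G|h_{ss'}|^2+32(11n_r+\ell)\,\mathbb E|\mathbf d|+32(11n_t+\ell)\,\mathbb E|\mathbf d'|+128e^{-\ell}|\mathcal K| .$$

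*Proof.* Let $z=e^{-1/64}$, so that $1-z\ge1/65$. Give each possible triple $(\mathbf d,\mathbf d',G)$ the weight

$$\pi=(1-e^{-\ell})^{2|\mathcal K|}\bigl(e^{-\ell}(1-z)\bigr)^{|\mathbf d|+|\mathbf d'|}z^{2|G|}.$$

This is a product of geometric probabilities, one for each $d_k$, each $d_k'$ and each vertex degree. By Lemma 4, the weights sum to at most 1.

Let $b$ be the right side of (6), and let $\Xi=\sum\pi e^{D^2/2}/b$, summed over all triples. Then $\mathbb E\Xi\le1$, so $\mathbb E\log\Xi\le0$. The triple actually chosen satisfies $D^2/2\le\log\Xi+\log(b/\pi)$. Since $\log3+2\log17+\log65<11$ and $-\log(1-e^{-\ell})\le2e^{-\ell}$,

$$\mathbb E\frac{D^2}2\le(11n_r+\ell)\,\mathbb E|\mathbf d|+(11n_t+\ell)\,\mathbb E|\mathbf d'|+\frac{\mathbb E|G|}{32}+4e^{-\ell}|\mathcal K|.$$

Substitute this into the expectation of (7), and move $\frac12\mathbb E|G|$ to the left side. □

## 4.2 Constructing the Scalar Power Spectrum

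*Proof of Theorem 1.* Fix a policy, and set

$$\ell=3+\log\chi,\qquad L=32\left(n_t+\frac{n_r}\kappa\right)+8\ell,\qquad \Lambda_k=\log(1+\kappa Le^\ell\rho_{kk}).$$

Give each stream $s$ of link $k$ the value

$$f_s=w_k\min\{\log(1+\kappa L\beta_s),\ \Lambda_k\},$$

and let $F=\mathbb E\sum_sf_s$.

**Step 1: The stream values bound the rates.** Write $\log_+=\max\{\log,0\}$. Since $\kappa L\ge32\nu+8\ell$, Lemma 3 gives

$$n\,\mathbb E\log_+\frac{\|\mathbf H_{kk}\|^2}{\kappa L}\le\frac{32n}{9\kappa L}\,\mathbb Ee^{9(\|\mathbf H_{kk}\|^2-\kappa L)/32}\le e^{-\ell}.$$

Since $\beta_s\le\rho_{kk}p_s$, we also have $\log(1+\kappa L\beta_s)\le\Lambda_k+e^{-\ell}p_s$. These two bounds, (3) and the power constraint give

$$\sum_kw_k\mathbb Er_k\le F+2e^{-\ell}W. \tag{8}$$

**Step 2: Interference is cheap to resolve.** Give each cross pair the cost

$$c_{ss'}=\min\{f_{s'},\ f_s/\kappa,\ Lf_sa_{ss'}\}.$$

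The three terms will pay for silencing $s'$, for canceling it at the receiver of $s$, and for tolerating it.

Fix $\lambda>0$. Within a link, $f_{(k,i)}$ is nonincreasing in $i$. Hence $\{s:f_s>\kappa\lambda\}=\mathcal T(\mathbf d)$ and $\{s':f_{s'}>\lambda\}=\mathcal T(\mathbf d')$ for some $\mathbf d,\mathbf d'$. Both are supported on the deterministic set $\mathcal K=\{k:w_k\Lambda_k>\lambda\}$. The pairs with $c_{ss'}>\lambda$ form a threshold graph on $(\mathbf d,\mathbf d')$, with $x_s=Lf_s/(\lambda t_s)$ and $y_{s'}=p_{s'}$.

Apply Lemma 5 and integrate over $\lambda\in(0,\infty)$:

$$\mathbb E\sum c_{ss'}\le9\,\mathbb E\sum c_{ss'}|h_{ss'}|^2+32\left(\frac{11n_r+\ell}\kappa+11n_t+\ell\right)F+128e^{-\ell}\sum_kw_k\Lambda_k .$$

By (2), the first term is at most $9LF$. The second is at most $11LF$. Therefore

$$\mathbb E\sum c_{ss'}\le20LF+128e^{-\ell}\sum_kw_k\Lambda_k. \tag{9}$$

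**Step 3: Sampling a plan.** Let $\theta=1/(40L)$. Draw $(\mathbf H,\mathbf Q)$. Each link independently selects at most one of its streams, each stream with probability $\theta$. This is possible because $n\theta\le1$.

Give each cross pair of selected streams type 1, 2 or 3, according to the first term that attains the minimum in $c_{ss'}$. For every pair $(s,s')$ of type 1, silence $s'$. A link whose selected stream $s$ is not silenced uses power $\hat p_k=Lp_s$. All other links use power zero.

Since $\mathbb E\hat p_k\le\theta L\le1$, the vector $\hat{\mathbf p}$ is a plan. Only its distribution matters, so using it requires no knowledge of the actual fading.

We claim that

$$\sum_kw_k\log\bigl(1+\gamma_k^\kappa(\hat{\mathbf p})\bigr)\ge\sum_{s\text{ selected}}f_s-\sum_{s,s'\text{ selected}}c_{ss'}. \tag{10}$$

Charge each pair $(s,s')$ of type 1 to $s'$, and every other pair to $s$. A silenced stream is charged at least its value. So is a stream charged with $\kappa$ or more pairs of type 2.

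Consider any other selected stream $s$, belonging to link $k$. Its type 1 interferers are silent, and it has at most $\kappa-1$ interferers of type 2. Let $z_s$ be the sum of $La_{ss'}$ over its type 3 interferers. Since $t_s\ge1$,

$$\gamma_k^\kappa(\hat{\mathbf p})\ge\frac{\kappa L\beta_s}{1+z_s}.$$

By concavity of the logarithm, link $k$ earns at least $f_s/(1+z_s)\ge f_s-f_sz_s$. The term $f_sz_s$ is exactly its type 3 charge. This proves (10).

Taking expectations gives $S_\kappa\ge\theta F-\theta^2\,\mathbb E\sum c_{ss'}$. By (9),

$$F\le80LS_\kappa+\frac{6.4}Le^{-\ell}\sum_kw_k\Lambda_k. \tag{11}$$

**Step 4: Absorbing the remainders.** Since $L\ge56$ and $\ell\le L/8$, we have $\Lambda_k\le\log(1+\kappa\rho_{kk})+L/4$. Thus (8) and (11) give

$$\sum_kw_k\mathbb Er_k\le80LS_\kappa+7e^{-\ell}\sum_kw_k\log(2+\kappa\rho_{kk}). \tag{12}$$

To bound the last sum, consider the plan that activates each link independently, at unit power, with probability $1/(2+2\Delta)$. Apply Markov's inequality to the sum of $\min\{1,\rho_{kj}\}$ over active $j\ne k$. It shows that link $k$ sees interference below 1 with probability at least $1/2$. Also,

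$$\log(1+x/2)\ge\tfrac14\min\{1,x\}\log(2+x)\qquad(x\ge0).$$

Hence $\sum_kw_k\log(2+\kappa\rho_{kk})\le16\chi S_\kappa\le e^\ell S_\kappa$. By (12), $V^*\le(80L+7)S_\kappa$, which implies (4).

For (5), take $\kappa=\max\{1,\lfloor\nu/(2n_t)\rfloor\}$. Then Lemma 1 applies, and $n_r/\kappa\le3n_t$. □

**Remark 1.** The factor in (5) does not depend on the weights. Since the isotropic rate region is convex and downward closed, its closure scaled by this factor contains the whole rate region with perfect CSI.

## 4.3 An Example Attaining the Bound

**Proposition 2.** *For all $n_t,n_r$ and every integer $m\ge2\nu$, there is a network with unit weights, unit SNRs and $\chi\le m+1$ such that*

$$V^*\ge\frac{\nu+\log m}{63}\,S,\qquad V^*\ge\frac{\nu+\log m}{126\,n_r}\,V_1 .$$

Thus, for $n_t\ge n_r$, the order of (5) cannot be improved even if $V_{\rm iso}$ is replaced by the best value without CSI.

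*Proof.* Take $K=m^2$, $\rho_{kk}=1$, and $\rho_{kj}=1/m$ for $j\ne k$. We bound $V^*$, $S$ and $V_1$ in turn.

Let $g=\max\{\nu/4,\frac12\log m\}$. Then $\Pr(\|\mathbf H_{kk}\|^2\ge g)\ge g/m$. Indeed, if $g=\nu/4$, the Paley–Zygmund inequality applied to a row or column of length $\max\{n_t,n_r\}$ gives probability at least $1/8$. Otherwise, a single entry gives probability at least $m^{-1/2}$.

Let each link transmit independently with probability exactly $g/m$, and only when $\|\mathbf H_{kk}\|^2\ge g$. It sends unit power along its top singular direction. The mean interference in its top receive direction is at most $g$. By Jensen's inequality,

$$V^*\ge mg\log\left(1+\frac g{1+g}\right)\ge mg\log\frac43\ge\frac{m(\nu+\log m)}{21}.$$

Next, take a plan and let $P=\sum_kp_k$. The links with $p_k\le P/2$ have $\gamma_k\le2mp_k/P$, so they contribute at most $2m$. There is at most one other link, and it contributes at most $\log(1+P)$. Hence $S\le2m+\log(1+m^2)\le3m$.

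Finally, let $\mathbf Q$ be independent of $\mathbf H$. The expected rates are unchanged if all receivers share the same fading matrices $\mathbf H_1,\dots,\mathbf H_K$. Put $\mathbf A_k=\mathbf H_k\mathbf Q_k\mathbf H_k^\dagger/m$ and $\mathbf B=\mathbf I+\sum_k\mathbf A_k$. Let $\mu_{ki}$ be the eigenvalues of $\mathbf B^{-1/2}\mathbf A_k\mathbf B^{-1/2}$. Then

$$r_k=\sum_i\log\left(1+\frac{m\mu_{ki}}{1-\mu_{ki}}\right),\qquad\sum_{k,i}\mu_{ki}\le n_r,\qquad\frac1{1-\mu_{ki}}\le\mathrm{Tr}\,\mathbf B .$$

The terms with $\mu_{ki}\le1/2$ total at most $2mn_r$. There are at most $2n_r$ other terms, each at most $\log(1+m\,\mathrm{Tr}\,\mathbf B)$. Since $\mathbb E\,\mathrm{Tr}\,\mathbf B\le n_r(1+m)\le m^2$,

$$V_1\le2mn_r+2n_r\log(1+m^3)\le6mn_r .$$

Combining the three bounds proves the proposition. □

# 5 The Exact Gain at High SNR, with and without CSI Error

## 5.1 A Coloring Theorem

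**Theorem 3.** *There are constants $c$, depending only on $(n_t,n_r)$, and $c_\epsilon$, depending only on $(n_t,n_r,\epsilon)$, such that every network satisfies*

$$V^*\le(2n_t+2n_r-3)\,S+c\,W\log(2K),$$

$$V_\epsilon\le(2n_r-1)\,S+c_\epsilon W\log(2K).$$

*Proof.* The idea is to color the streams so that streams of one color interact weakly, and to give each color its own band. We treat the two cases together.

Let $T$ be a nonempty set of $\sigma$ streams, $d_k$ of them in link $k$. Define $J$ and $\omega(T)$ as follows.

| | $J$ | $\omega(T)$ |
|---|---|---|
| Perfect CSI | $2\nu-3$ | $\sum_k[\nu d_k-d_k(d_k+1)]$ |
| CSI error | $2n_r-1$ | $\sum_k[n_rd_k-d_k(d_k+1)/2]$ |

In both cases,

$$\omega(T)+\sum_k\binom{d_k}2\le\frac{(J-1)\sigma}2. \tag{13}$$

With perfect CSI, all transmit and receive frames on $T$ are *admissible*. With CSI error, the transmit vectors are fixed to be the eigenvectors of $\mathbf Q$, and only the receive frames vary.

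Orthonormal $d$-frames in $\mathbb C^N$, modulo the phases of their vectors, form a compact manifold of real dimension $2Nd-d(d+1)$. Hence there is $A=A(n_t,n_r)\ge1$ with the following property. For $0<\eta<1$, some set of at most $A^\sigma\eta^{-2\omega(T)}$ admissible frames approximates every admissible frame within $\eta$ in each vector, up to phases.

**Step 1: Excess constraints cannot be nulled.** A *pattern* is a set $T$ together with a set $G$ of exactly $\omega(T)+\lceil\sigma/2\rceil$ cross pairs in $T$. Let $\delta$ be the minimum of $\max_G|h_{ss'}|$ over all patterns and admissible frames, capped at 1. We claim that

$$\mathbb E\log(1/\delta)=O(\log 2K). \tag{14}$$

Here and below, implied constants depend only on $n_t$, $n_r$ and $\epsilon$.

Suppose that $\delta\le\eta<1$ and that all $\|\mathbf H_{kj}\|\le B$, where $B\ge1$. Then, for some pattern and some point of its net, $|h_{ss'}|\le3\eta B$ on all of $G$.

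At a fixed net point, these entries are independent complex Gaussians of variance $\epsilon^2$. With CSI error, this holds conditionally on $(\hat{\mathbf H},\mathbf Q)$. With perfect CSI, it holds unconditionally with $\epsilon=1$. So the probability at that point is at most $(3\eta B/\epsilon)^{2|G|}$.

Since $|G|\le\nu\sigma$, there are at most $(Kn)^{(2\nu+1)\sigma}$ patterns with $\sigma$ streams. Since $2|G|\ge2\omega(T)+\sigma$, a union bound gives total probability at most

$$\min\Bigl\{1,\sum_{\sigma\ge1}x^\sigma\Bigr\}\le2x,\qquad x=A(Kn)^{2\nu+1}(3B/\epsilon)^{2\nu}\eta .$$

By Markov's inequality, some $\|\mathbf H_{kj}\|$ exceeds $B$ with probability at most $K^2n_tn_r/B^2$. Taking $B=\eta^{-1/(4\nu)}$ gives

$$\Pr(\delta\le\eta)=O\bigl(K^{2\nu+1}\eta^{1/(2\nu)}\bigr).$$

Integrating this tail proves (14).

**Step 2: Coloring.** Call a cross pair a *conflict* if $a_{ss'}>\delta^{-2}$. By (2), every conflict has $|h_{ss'}|<\delta$. The definition of $\delta$ then shows that each set $T$ contains fewer than $\omega(T)+\sigma/2$ conflicts.

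Join two streams by an edge if they belong to the same link or conflict in either order. By (13), every set of $\sigma$ streams spans fewer than $J\sigma/2$ edges. Every subgraph thus has a vertex of degree at most $J-1$, so the streams can be properly colored with $J$ colors.

**Step 3: The plan.** Choose a color uniformly at random. If link $k$ has a stream $s$ of that color, set $\hat p_k=p_s$. Otherwise set $\hat p_k=0$. This defines a plan.

The chosen stream $s$ of link $k$ has no conflict within its color, so $\gamma_k(\hat{\mathbf p})\ge\beta_s/(1+K\delta^{-2})$. Each stream is chosen with probability $1/J$. By (3),

$$\mathbb Er_k\le J\,\mathbb E\log(1+\gamma_k(\hat{\mathbf p}))+n\,\mathbb E\log\bigl[(1+\|\mathbf H_{kk}\|^2)(1+K\delta^{-2})\bigr].$$

The last term is $O(\log2K)$ by (14). Multiplying by $w_k$ and summing completes the proof. □

## 5.2 Examples Attaining Both Factors

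**Proposition 4.** *For all $n_t,n_r$, there are two families of networks, indexed by $\rho\to\infty$, each with a fixed number of links, unit weights and $S=\log\rho+O(1)$. In the first, $V^*\ge(2\nu-3)\log\rho-O(1)$. In the second, $V_1\ge(2n_r-1)\log\rho-O(1)$.*

*Proof.* Take $K=2b+1$ links, indexed modulo $K$. Set $\rho_{kj}=\rho$ for $j=k,k+1,\dots,k+b$, and $\rho_{kj}=0$ otherwise. Of any two links, exactly one interferes with the other.

Fix $\mathbf p$ and consider the links with $\gamma_k>1$. Each has more power than any of its interferers. When these links are sorted by decreasing power, each therefore suffers interference from the next. The product of their SINRs telescopes to at most $\rho\max_kp_k$. Hence

$$\log(1+\rho)\le S\le K\log2+\log(1+K\rho).$$

For the first family, take $b=\nu-2$. Consider the equations $\mathbf u_k^\dagger\mathbf H_{kj}\mathbf v_j=0$ for $j=k+1,\dots,k+b$. They are bilinear in $(\bar{\mathbf u}_k,\mathbf v_j)$ on the product of projective spaces $(\mathbb P^{n_r-1}\times\mathbb P^{n_t-1})^K$.

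By the multihomogeneous Bézout theorem, these equations have a common solution if the monomial $\prod_kx_k^{n_r-1}y_k^{n_t-1}$ occurs in

$$\prod_k\prod_{i=1}^b(x_k+y_{k+i}).$$

It does occur: choose $x_k$ when $i<n_r$, and $y_{k+i}$ otherwise. Select unit-norm solutions measurably from the cross channels alone.

For the second family, take $b=n_r-1$. Each transmitter uses its first antenna. Each receiver chooses a unit vector orthogonal to its $n_r-1$ interferers. This needs no transmitter CSI.

In both families, $\mathbf u_k^\dagger\mathbf H_{kk}\mathbf v_k\sim\mathcal{CN}(0,1)$ and all interference is nulled. Each of the $2b+1$ links thus has ergodic rate at least $\log\rho-O(1)$. □

**Remark 2.** Let $n_t=n_r=N$. By Lemma 1, $V_{\rm iso}$ and $NS$ differ by at most $NW\log(eK)$. The exact worst-case high-SNR gain over $V_{\rm iso}$ is therefore $4-3/N$ with perfect CSI. With any fixed error $\epsilon>0$ it is $2-1/N$, the same as with no transmitter CSI. For the four-antenna nodes simulated in [1], these factors are $3.25$ and $1.75$.

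# 6 Complexity of the MWSR Problem

By Lemma 1 and Theorem 1, a plan within a factor $q$ of $S$ yields a MIMO policy within a factor $O(q(\nu+\log\chi)/n)$ of $V^*$. Hardness transfers in the other direction.

**Corollary 5.** *For every $N\ge1$ and $\eta>0$, approximating $V^*$ within $K^{1-\eta}$ is NP-hard when $n_t=n_r=N$. This holds even with unit weights and all $\rho_{kj}\in\{0,1\}$.*

*Proof.* Take a graph on $K$ vertices with independence number $\alpha$. Set $\rho_{kj}=1$ if $j=k$ or $j\sim k$, and $\rho_{kj}=0$ otherwise. Activating a largest independent set gives $S\ge\alpha\log2$.

For an upper bound, use the Caro–Wei argument. Give vertex $k$ an independent exponential clock of rate $p_k$. The vertices that ring before all their neighbors form an independent set, so

$$\sum_k\frac{\gamma_k}{1+\gamma_k}\le\sum_{k:p_k>0}\frac{p_k}{p_k+\sum_{j\sim k}p_j}\le\alpha .$$

Since $\log(1+\gamma)\le\frac\gamma{1+\gamma}(1+\log(1+\gamma))$ and $\gamma_k\le\sum_jp_j$, Jensen's inequality gives $S\le\alpha(1+\log(1+K))$.

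Here $\chi\le K$. Lemma 1 and Theorem 1 now give

$$\frac{\log2}e\,\alpha\le\frac{V^*}N\le O(\log^22K)\,\alpha .$$

Approximating $\alpha$ within $K^{1-\eta'}$ is NP-hard for every $\eta'>0$ [14], and the claim follows. □

# 7 Conclusion

We reduced MC-MIMO power spectrum optimization, under i.i.d. Rayleigh fading with interference treated as noise, to a non-fading scalar problem. When $n_r\ge n_t$, global CSI and optimal covariances gain at most a factor $O(1+\log\chi/n_t)$ over a fixed isotropic spectrum. With $N$ antennas per node, the exact worst-case gain at high SNR is $4-3/N$, and a fixed CSI error lowers it to $2-1/N$.

We have not determined the best constant at finite SNR, or the sharp dependence on $\chi$ when $n_r$ is much larger than $n_t$. The results also do not bound Shannon capacity, since coding jointly across fading states can gain much more [15].

# References

[1] J. Liu and Y. T. Hou. Power spectrum optimization of multi-carrier MIMO ad hoc networks: A dual stochastic approximation approach. Manuscript, Virginia Tech.

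[2] W. Yu and R. Lui. Dual methods for nonconvex spectrum optimization of multicarrier systems. *IEEE Trans. Commun.*, 54(7), 2006.

[3] Z.-Q. Luo and S. Zhang. Dynamic spectrum management: Complexity and duality. *IEEE J. Sel. Topics Signal Process.*, 2(1), 2008.

[4] C. M. Yetis, T. Gou, S. A. Jafar, and A. H. Kayran. On feasibility of interference alignment in MIMO interference networks. *IEEE Trans. Signal Process.*, 58(9), 2010.

[5] M. Razaviyayn, G. Lyubeznik, and Z.-Q. Luo. On the degrees of freedom achievable through interference alignment in a MIMO interference channel. *IEEE Trans. Signal Process.*, 60(2), 2012.

[6] G. Bresler, D. Cartwright, and D. Tse. Feasibility of interference alignment for the MIMO interference channel. *IEEE Trans. Inf. Theory*, 60(9), 2014.

[7] B. Chen and M. J. Gans. MIMO communications in ad hoc networks. *IEEE Trans. Signal Process.*, 54(7), 2006.

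[8] N. Jindal, J. G. Andrews, and S. Weber. Multi-antenna communication in ad hoc networks: Achieving MIMO gains with SIMO transmission. arXiv:0809.5008.

[9] M. Ebrahimi, M. A. Maddah-Ali, and A. K. Khandani. Throughput scaling laws for wireless networks with fading channels. *IEEE Trans. Inf. Theory*, 53(11), 2007.

[10] M. M. Halldórsson and T. Tonoyan. Wireless link capacity under shadowing and fading. arXiv:1706.05269.

[11] C. K. Chow. On the characterization of threshold functions. In *Proc. Symp. Switching Circuit Theory and Logical Design*, 1961.

[12] S. N. Diggavi and T. M. Cover. The worst additive noise under a covariance constraint. *IEEE Trans. Inf. Theory*, 47(7), 2001.

[13] M. Fiedler. Bounds for the determinant of the sum of Hermitian matrices. *Proc. Amer. Math. Soc.*, 30, 1971.

[14] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.

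[15] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath. Ergodic interference alignment. *IEEE Trans. Inf. Theory*, 58(10), 2012.

# A Proof of Lemma 3

If $G$ is empty, take $D=0$. Otherwise, write the receive frames as $\mathbf U=(\mathbf U_k)$ with $\mathbf U_k\in\mathbb C^{n_r\times d_k}$, and use the norm $\max_k\|\mathbf U_k\|$. Define $\mathbf V$ in the same way.

The receive frames lie in the unit ball of a real space of dimension $2n_r|\mathbf d|$. By the volume bound, they have a $1/8$-net, consisting of frames, of size at most $17^{2n_r|\mathbf d|}$. Likewise, the transmit frames have a $1/8$-net of size at most $17^{2n_t|\mathbf d'|}$.

Let $\mathbf h(\mathbf U,\mathbf V)=(h_{ss'})_{(s,s')\in G}$. Define $D$ as the maximum of $\bigl|\,\|\mathbf h\|-\sqrt{|G|}\,\bigr|$ over the product of the two nets.

At a fixed net point, $\|\mathbf h\|^2$ is a sum of $|G|$ independent unit exponentials. Chernoff's bound and the inequality $x-1-\log x\ge(\sqrt x-1)^2$ give

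$$\Pr\left(\bigl|\,\|\mathbf h\|-\sqrt{|G|}\,\bigr|>t\right)\le2e^{-t^2}.$$

Hence $\mathbb E\exp\bigl((\|\mathbf h\|-\sqrt{|G|})^2/2\bigr)\le3$. Summing over the net proves (6).

Let $Z$ be the maximum of $\|\mathbf h\|$ over all frames. By the singular value decomposition, a tall or square complex matrix of norm at most 1 is the average of two matrices with orthonormal columns. Since $\mathbf h$ is real-bilinear, it follows that $\|\mathbf h(\mathbf U,\mathbf V)\|\le Z\|\mathbf U\|\|\mathbf V\|$ for all $\mathbf U,\mathbf V$.

Moving to the nearest net point thus changes $\mathbf h$ by at most $Z/4$. Therefore $Z\le\frac43(\sqrt{|G|}+D)$, and all frames satisfy

$$\|\mathbf h\|\ge\sqrt{|G|}-D-\frac Z4\ge\frac23\sqrt{|G|}-\frac43D .$$

Rearranging and squaring proves (7).

The same net argument shows that $\|\mathbf H_{kk}\|$ is at most $4/3$ times the largest modulus of at most $17^{2\nu}$ standard complex Gaussians. Each such variable $\xi$ has $\mathbb Ee^{|\xi|^2/2}=2$. Hence

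$$\mathbb E\exp(9\|\mathbf H_{kk}\|^2/32)\le2\cdot17^{2\nu}\le e^{7\nu}. \qquad\square$$
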